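# Can Firm Effects Be Identified When They Do Not Add Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal reading of worker–firm fixed effects regressions relies on movers' wage changes adding up around cycles of firms, a restriction that has been rejected. This paper shows that the failure to add up can itself identify the causal effects. I replace exogenous mobility with a weaker condition drawn from random search: within each origin firm, the selection bias of a move is an unknown nonincreasing function of its flow relative to the destination's unobserved offer rate. Suppose that firm effects and log offer rates have a known bounded range, that every firm is linked to at least $n$ others in a well-connected network, and that unobserved moving costs vary independently and widely enough across pairs of firms. If the selection functions are curved, the sharp identified sets for the firm effects (in mean absolute error) and for their variance shrink at rate $n^{-2}$, up to logarithms. This rate cannot be improved in general. For finitely many regular analytic selection functions, identification in the limit fails if and only if marginal wage gains are exponential with a common scale, a case that a cycle condition on flows and wages detects. Under related conditions, I construct an estimator that is consistent with a bounded expected number of movers per pair of firms.

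## 1 Introduction

Since Abowd, Kramarz and Margolis (1999), henceforth AKM, the wage changes of workers who switch employers have been the main evidence on how much firms differ in pay. The question behind this work is causal: what would a randomly drawn worker earn at one firm rather than another? Huang, Lamadon, Mogstad, Shaikh and Wilhelm (2026) show that, under common trends, a robust causal reading of AKM requires movers' wage changes, net of those of stayers, to sum to zero around every cycle of firms. They reject this cycle condition in Italian data. They also show that the other conditions needed for a causal reading are untestable.

The response so far has been partial identification. Huang et al. bound pay dispersion given tolerances on selection bias. Kwon and Pecenco (2026) bound firm effects given that selection has the same sign in both directions of a move. Such bounds need not close as the network grows richer. If selection exceeds $c>0$ on every move, for instance, each firm effect can be shifted by up to $c/2$ without changing any sign.

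I ask three questions. First, if wage changes do add up, is that evidence that AKM is causal? Second, if they do not, when are the causal effects nevertheless identified? Third, can they be estimated when few workers move between any two firms?

The answers rest on one restriction, which I call monotone selection. Under random search, a flow of workers is an offer rate times an acceptance probability. If match gains have the same distribution across destinations, the selection bias of a move out of a given firm depends only on that probability. With positive selection on gains, the bias falls as the probability rises. I leave this *selection curve* unknown and let it differ across origins. Offer rates are unknown too, apart from a bound on their range. Exogenous mobility is the special case of flat curves.

Under this restriction, the answer to the first question is yes. If the cycle condition holds and origins disagree enough in their flows to different destinations, the adjusted AKM contrasts equal the causal effects (Theorem 4.1).

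The answer to the second question is the main result. Because offer rates are unobserved, a firm can appear to pay well either because it does, or because it makes many offers and only the best matches accept. These two explanations can be told apart unless the selection curves have a translation symmetry. Suppose the network is well connected, every firm has at least $n$ partners, and pair-specific moving costs vary independently over a wide enough range. With curved selection, the sharp identified set then has mean absolute width of order at most $(\log n/n)^2$, and so do the sharp bounds on pay dispersion (Theorem 5.1). The exponent is exact (Proposition 5.1). For finitely many regular analytic curves, the bounds fail to close only when marginal wage gains are exponential with a common scale (Theorem 5.2). A version of the result allows offer rates and pay to depend on unobserved characteristics of both firms (Theorem 5.3).

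For the third question, I give an estimator that is consistent under related conditions as $n$ grows, although the expected number of movers per pair stays bounded (Theorem 6.1). Its guaranteed rate is logarithmic. If a shifter of moving costs is observed, one mover per pair gives a polynomial rate.

Several ingredients are old. Writing selection bias as a function of a choice probability follows Ahn and Powell (1993), Dahl (2002) and Heckman and Vytlacil (2005). There that probability is identified from choices, whereas here it is confounded with the offer rate, as in Flinn and Heckman (1982) and Sorkin (2018). That nonlinearity identifies horizontal and vertical shifts of a curve is known from shape-invariant models (Härdle and Marron, 1990; Blundell, Chen and Kristensen, 2007). Escanciano, Jacho-Chávez and Lewbel (2016) use nonlinearity in place of exclusion restrictions. Here there are two unknown shifts and one unknown curve per firm, and each curve is seen at only finitely many points. Borovičková and Shimer (2024) show that selection on match shocks can escape the usual AKM diagnostics, and their Pareto specification is the counterpart of my exceptional case. Hull (2018), Bonhomme, Lamadon and Manresa (2019) and Kline (2024) study heterogeneous effects in mover designs under other restrictions.

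Section 2 sets up the model and Section 3 describes the identified set. Sections 4, 5 and 6 take the three questions in turn. Proofs are in the Appendix.

## 2 Preliminaries

**Data.** There are $K$ firms and two periods. A worker has log wages $Y_1,Y_2$, which are integrable, and employers $O$ (origin) and $D$ (destination). Let $\Delta:=Y_2-Y_1$ and $P_{od}:=P\{O=o,D=d\}$. The supported moves are $\mathcal E:=\{(o,d):o\ne d,\ P_{od}>0\}$. Every origin has stayers, and
$$\mathrm{DID}(o,d):=E[\Delta\mid O=o,D=d]-E[\Delta\mid O=o,D=o].$$

**Target parameters.** Let $Y(k)$ be the second-period log wage the worker would receive as a new hire of firm $k$. For movers, $Y_2=Y(D)$. The *causal firm effect* $a_k$ is $E[Y(k)]$, up to a constant common to all firms. Let $\omega_k$ be the share of supported moves that end at $k$, and define
$$\|v\|:=\sum_{j,k}\omega_j\omega_k|v_k-v_j|,\qquad V(a):=\tfrac12\sum_{j,k}\omega_j\omega_k(a_k-a_j)^2 .$$
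Thus $\|a'-a\|$ is the mean absolute error in pairwise contrasts, and $V(a)$ is the variance across firms of the mean wage they would pay the same population. It is the counterpart of the dispersion parameter of Huang et al. For $a,a'\in[0,B]^K$,
$$|V(a')-V(a)|\le B\,\|a'-a\|.\tag{1}$$
The upper bounds below carry over to any weights bounded by a constant multiple of $\omega$.

**Selection.** Fix a known constant $B$.

**Assumption 2.1 (monotone selection).** With a suitable normalization, $a\in[0,B]^K$. There are $\rho\in[0,B]^K$ and nonincreasing functions $h_1,\dots,h_K$ such that
$$\mathrm{DID}(o,d)=a_d+h_o(\log P_{od}-\rho_d)\qquad\text{for all }(o,d)\in\mathcal E.\tag{2}$$

I write $x_{od}:=\log P_{od}-\rho_d$. The causal conditions of Huang et al. imply that each DID is a difference in causal effects. This is (2) with $h_o\equiv-a_o$, whatever the flows. The next lemma shows that (2) also covers workers who move because of their gains.

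**Lemma 2.1 (random search).** Let $a,\rho\in[0,B]^K$ and $Y(d)=a_d+M_d$. Suppose that, conditional on $O=o$:

1. The law of $(M_d-Y_1,Z_d)$ is the same for all $d$, where the worker's resistance $Z_d$ to a move is uniform on $(0,1)$.
2. A worker receives at most one offer. For $(o,d)\in\mathcal E$, it comes from $d$ with probability $\pi_oe^{\rho_d}$, independently of $(M_d-Y_1,Z_d)$. She accepts if and only if $Z_d\le p_{od}$.
3. $E[M_d-Y_1\mid O=o,Z_d\le p]$ is nonincreasing in $p$.

Then Assumption 2.1 holds, and $x_{od}$ equals $\log p_{od}$ plus a constant that depends only on $o$.

The cutoffs $p_{od}$ are unrestricted, so they can reflect pay, amenities and moving costs. Incumbents can be selected differently at each origin. Neither a steady state nor common trends is needed. Offers may be directed by an additive worker effect, provided it is independent of gains and resistance within the origin.

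The lemma does impose two substantive restrictions. Destinations share one distribution of match gains, and pair-specific variation in flows comes from acceptance rather than from offers. Sections 5.4 and 6 relax these in part.

## 3 The Anatomy of the Identified Set

Let $\mathcal A$ be the set of $a'\in[0,B]^K$ for which some $\rho'\in[0,B]^K$ satisfies, for all $(o,j),(o,k)\in\mathcal E$,
$$\log\frac{P_{ok}}{P_{oj}}\ge\rho'_k-\rho'_j\quad\Longrightarrow\quad \mathrm{DID}(o,k)-\mathrm{DID}(o,j)\le a'_k-a'_j.\tag{3}$$

**Proposition 3.1 (sharp identified set).** Under Assumption 2.1, $\mathcal A$ is the identified set for $a$ given the distribution of $(Y_1,Y_2,O,D)$.

The difference of DIDs in (3) is the sum along a signed path in the sense of Huang et al. The path goes from $j$ back to $o$ and then forward to $k$. It understates the causal effect when the move to $k$ is the less selective one, and overstates it in the opposite case. A path is therefore valid when it enters and leaves each origin along equally selective moves. The difficulty is that one cannot see which moves these are.

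**Example 3.1.** Firms $j$ and $k$ have $a_j=a_k$, but $k$ makes twice as many offers. They hire from five origins of equal size and equal $\pi_o$. Marginal gains are uniform, so the mean gain in Lemma 2.1 is a constant minus $0.4p$. Let $B=\log3$.

| origin | $(p_{oj},p_{ok})$, unobserved | $P_{ok}/P_{oj}$ | $\mathrm{DID}(o,k)-\mathrm{DID}(o,j)$ |
|---|---|---|---|
| 1 | (0.08, 0.01) | 0.25 | 0.028 |
| 2 | (0.80, 0.20) | 0.5 | 0.240 |
| 3 | (0.50, 0.40) | 1.6 | 0.040 |
| 4 | (0.40, 0.50) | 2.5 | −0.040 |
| 5 | (0.01, 0.08) | 16 | −0.028 |

The last column is not constant, so the cycle condition fails. A regression of movers' wage changes on origin and destination effects gives a spurious premium of $0.073$ for firm $k$.

By (3), two origins cannot lie on opposite sides of the true offer ratio if the one with the higher flow ratio also has the higher wage gap. Such reversals arise from curvature. Together with the bound $B$, they confine the offer ratio to $(1.6,2.5)$. The identified set for $a_k-a_j$ is $[-0.028,0.028]$.

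If the mean gain were instead a constant minus $\sigma\log p$, the wage gap would be linear in the log flow ratio. There would be no reversals, and every offer ratio in $[1/3,3]$ would fit. ∎

## 4 Firm Effects That Add Up

Huang et al. (2026, Theorem 4.1) show that, on a connected network, the cycle condition is equivalent to $\mathrm{DID}(o,d)=\widetilde\alpha_d-\widetilde\alpha_o$ on $\mathcal E$. Here $\widetilde\alpha$ is the AKM estimand adjusted for stayers' wage growth. Write $j\to k$ if $P_{ok}\ge e^BP_{oj}$ for some $(o,j),(o,k)\in\mathcal E$.

**Theorem 4.1 (causal interpretation of AKM).** Suppose Assumption 2.1 and the cycle condition hold. If every firm can be reached from every other by a chain of arrows, then $a_k-a_j=\widetilde\alpha_k-\widetilde\alpha_j$ for all $j,k$.

Given Assumption 2.1, both hypotheses concern observables. The result does not conflict with the untestability results of Huang et al. and Kwon and Pecenco, which leave selection unrestricted. Kwon and Pecenco obtain an analogous conclusion from symmetric wage changes under their sign restriction. The empirically relevant case, however, is the one in which the cycle condition fails.

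## 5 Firm Effects That Do Not Add Up

### 5.1 Notation and regularity conditions

Draw $(o,d)$ uniformly from $\mathcal E$, and then draw $d'$ uniformly from the destinations of $o$. Write $\langle\cdot\rangle$ for the average over this draw. Both $(o,d)$ and $(o,d')$ are uniform on $\mathcal E$, so $d$ and $d'$ each have law $\omega$.

**Assumption 5.1 (network).** Each firm is the origin of at least $n$ supported moves and the destination of at least $n$. For some $\phi\in(0,1]$ and every set $S$ of firms,
$$\big\langle 1\{d\in S,\ d'\notin S\}\big\rangle\ge\phi\,\omega(S)(1-\omega(S)).\tag{4}$$

Degrees may be very unequal, and $K$ may be arbitrarily large relative to $n$. No two firms need share more than one origin.

**Assumption 5.2 (pair-specific costs).** The $x_{od}$, $(o,d)\in\mathcal E$, are independent random variables with densities. For each $o$ there is a compact interval $I_o$ of length $\ell>2B$ on which every $x_{od}$ has density at least $f>0$. The network and $(a,\rho)$ are nonrandom. Each $h_o$ is nonrandom up to an additive constant and is $L$-Lipschitz on $I_o$.

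Probabilities $\mathbb P$ in this section refer to the draw of the economy, whose population distribution is then observed exactly. The laws of the $x_{od}$ may differ across pairs, for example with distance. The intervals may cover only low acceptance probabilities, so there is no identification at infinity. Pair-specific costs act as an unobserved instrument. The researcher does not use Assumption 5.2 in forming $\mathcal A$.

**Definition 5.1 (curvature).** A function $h$ is *$\gamma$-curved* on $I$ if, for all $(U,W)\in[-2B,2B]^2$,
$$\mathrm{Leb}\big\{x\in I:\ x+U\in I,\ |h(x+U)-h(x)-W|\ge\gamma(|U|+|W|)\big\}\ge\gamma .\tag{5}$$

**Lemma 5.1.** Let $h$ be Lipschitz on a compact interval $I$ of length greater than $2B$. Suppose there is no $U\in(0,2B]$ for which $h(x+U)-h(x)$ is constant on $\{x\in I:x+U\in I\}$. Then $h$ is $\gamma$-curved on $I$ for some $\gamma>0$. This applies to every non-affine Lipschitz $h$ that is concave or convex.

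### 5.2 The width of the identified set

**Theorem 5.1 (identification under selection on gains).** Suppose Assumptions 2.1, 5.1 and 5.2 hold and every $h_o$ is $\gamma$-curved on $I_o$. There is a constant $C$, depending only on $(B,\ell,f,L,\gamma)$, such that if $n\ge C$, then with probability at least $1-2/n$,
$$\sup_{a'\in\mathcal A}\|a'-a\|\le C\Big(\frac{\log n}{\phi\,n}\Big)^2,\qquad \sup_{a'\in\mathcal A}|V(a')-V(a)|\le BC\Big(\frac{\log n}{\phi\,n}\Big)^2 .$$

The bound does not depend on $K$, and selection bias need not be small. The rival explanations in $\mathcal A$ may use any nonincreasing curves, however irregular.

The reason for the rate is as follows. Suppose a rival misstates the gap in $\rho$ between two firms by $U$ and the gap in $a$ by $W$. It regards two moves out of $o$ as equally selective when $x_{od}-x_{od'}=U$. It then predicts that $h_o(x_{od})-h_o(x_{od'})=W$, which curvature makes false for a fixed fraction of such ties. A near-tie close enough to expose the error has probability of order $|U|+|W|$. Each firm takes part in at least about $n^2$ comparisons, so errors much larger than $n^{-2}$ are exposed. The work in the proof is to rule out all rivals at once, including those with large errors at a few firms.

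**Proposition 5.1 (the exponent is exact).** Suppose Assumptions 2.1 and 5.2 hold, each firm has at most $\bar n$ origins and $\bar n$ destinations, each $h_o(x_{od})$ has density at most $\bar f$, and $a\in[\eta,B-\eta]^K$. With $\bar a:=\sum_k\omega_ka_k$,
$$\mathbb E\Big[\sup_{\mathcal A}V-\inf_{\mathcal A}V\Big]\ \ge\ 2\min\Big\{\eta,\frac1{8\bar f\bar n^2}\Big\}\sum_k\omega_k|a_k-\bar a| .$$

By (1), a lower bound of the same order holds for $\sup_{\mathcal A}\|a'-a\|$. Adding firms with a bounded number of partners is therefore not enough for identification.

### 5.3 Necessary and sufficient conditions

To characterize the exceptions, consider a sequence of economies with $n\to\infty$ in which the curves have finitely many shapes. The researcher knows neither the shapes nor which origins have them.

**Assumption 5.3 (regular shapes).** The following hold, with $T$, $H_t$, $I$, $\eta>0$, $B$, $f$ and $\phi$ fixed along the sequence.

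1. $h_o(x)=c_o+H_{t(o)}(x-b_o)$, with $t(o)\in\{1,\dots,T\}$, $x_{od}<b_o$, and $I_o=b_o+I$ for a compact interval $I\subset(-\infty,0)$.
2. Each $H_t$ is nonincreasing and real analytic on $(-\infty,0)$, and $H_t'$ has a limit, possibly infinite, at $-\infty$.
3. For each $t$, (4) holds with $1\{t(o)=t\}$ inserted in the average.
4. $a,\rho\in[\eta,B-\eta]^K$.

An *alternating cycle* consists of distinct origins $o_1,\dots,o_r$ and distinct destinations $d_1,\dots,d_r=d_0$, with $r\ge2$ and all $(o_i,d_i)$ and $(o_i,d_{i-1})$ in $\mathcal E$. The sum of an array $v$ around it is $\sum_i\{v(o_i,d_i)-v(o_i,d_{i-1})\}$.

**Theorem 5.2 (identification conditions).** Under Assumptions 2.1 and 5.1–5.3, the following are equivalent as $n\to\infty$.

(i) $\sup_{a'\in\mathcal A}\|a'-a\|\to0$ in probability.

(ii) $\sup_{a'\in\mathcal A}|V(a')-V(a)|\to0$ in probability.

(iii) For all large $n$, almost surely, there is no $\sigma>0$ such that $\mathrm{DID}+\sigma\log P$ sums to zero around every alternating cycle.

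(iv) There is no $\sigma>0$ such that every $H_t$ is affine with slope $-\sigma$.

In the model of Lemma 2.1, slope $-\sigma$ means that the gain of the marginal worker, $E[M_d-Y_1\mid O=o,Z_d=p]$, is a constant minus $\sigma\log p$ over the relevant range. Marginal gains are then exponential in logs, or Pareto in levels. In that case only $a_d+\sigma\rho_d$ enters (2).

The theorem thus separates three situations by observable conditions. If wage changes add up, the causal effects are identified in the limit. If they add up only after a positive multiple of log flows is added, the effects are not identified. In every other case, they are again identified.

### 5.4 Relaxing the conditions

Huang et al. stress that a move may pay differently according to the industries or other characteristics of the two firms. Offers may depend on the same characteristics. To allow for both, replace (2) by
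$$\mathrm{DID}(o,d)=a_{od}+h_o(x_{od}),\qquad x_{od}:=\log P_{od}-\rho_{od},\tag{6}$$
where $a_{od}$ is $E[Y(d)\mid O=o]$ up to a constant depending on $o$. The array $(\rho_{od},a_{od})$ lies in a known class $\Theta\subset[0,B]^{2|\mathcal E|}$.

**Theorem 5.3 (directed offers and comparative advantage).** Suppose (6) and Assumption 5.2 hold, each origin has at least $n$ destinations, and each $h_o$ is nonincreasing and $\gamma$-curved on $I_o$. Suppose $\Theta$ contains an $s$-net, in the maximum norm, with at most $e^M$ points. There is a constant $C$ as in Theorem 5.1 such that the following holds if $n\ge C$ and $s\le1/C$. With probability at least $1-e^{-M}$, every $(\rho',a')\in\Theta$ that satisfies (6) for some nonincreasing curves obeys
$$\big\langle|(a'_{od}-a'_{od'})-(a_{od}-a_{od'})|\big\rangle\le C\Big(s+\frac1n+\frac M{|\mathcal E|}\Big).$$

For example, let $a_{od}$ and $\rho_{od}$ be unknown functions, with bounded Lipschitz constants, of unobserved characteristics of $o$ and $d$ in $[0,1]^q$. One can take $M$ of order $K\log(1/s)+s^{-2q}$. Since $|\mathcal E|\ge Kn$, the bound tends to zero when $n\to\infty$ and $s\to0$ slowly. Each origin's workers then have their own causal contrasts, and the average error in these vanishes.

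## 6 Estimation with Few Movers

With few movers per pair, neither $P_{od}$ nor the mean wage change $m_{od}:=E[\Delta\mid O=o,D=d]$ is estimated consistently. I consider three sampling designs. Each takes the form
$$R_{od}=\alpha_d+h_o(Q_{od}-\beta_d)+\nu_{od},\qquad\alpha,\beta\in[0,B]^K.\tag{7}$$
Wage changes are bounded in absolute value by a known $\Lambda>1$. In Designs A and B, the number $N_{od}$ of sampled movers is Poisson with unknown mean $\lambda_{od}\in[1/\Lambda,\Lambda]$, proportional to $P_{od}$. Their wage changes are i.i.d. with mean $m_{od}$ and independent of $N_{od}$.

**Design A (baseline).** $(R,Q,\alpha,\beta)=(m,\log\lambda,a,\rho)$ and $\nu=0$. This is (2), with constants absorbed in $h_o$.

**Design B (pair-specific offer rates).** $(R,Q,\alpha,\beta)=(\log\lambda,m,\rho,a)$ and $\mathbb E[\lambda_{od}\nu_{od}\mid Q_{od}]=0$. Here $h_o$ is the inverse of the selection curve, up to a constant. The design arises in Lemma 2.1 when that curve is strictly decreasing and the log offer rate has an extra pair-specific shock. The shock must be independent of $p_{od}$, with a law that depends only on $o$.

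**Design C (observed cost shifter).** $R_{od}$ is the wage change of one mover, $Q_{od}\in[-\Lambda,\Lambda]$ is observed, $\alpha=a$, and $\mathbb E[\nu_{od}\mid Q_{od}]=0$. This design arises when $p_{od}$ is an origin-specific function of $Q_{od}-\beta_d$. Offer rates may then vary freely across pairs.

Let $\mathcal H$ be the class of $L$-Lipschitz functions from $\mathbb R$ to $[-\Lambda,\Lambda]$.

**Assumption 6.1.** One of the designs holds, and all pair-level variables and data are independent across pairs. The curves $h_o\in\mathcal H$ are nonrandom. Each $Q_{od}-\beta_d$ has density at least $f$ on an interval $I_o$ of length $\ell>2B$. Each $h_o$ is $\gamma$-curved on $I_o$ or, in Designs A and C, constant on $I_o$.

**The estimator.** For candidates $\alpha',\beta'\in[0,B]^K$ and $h'_o\in\mathcal H$, let
$$F_{od}:=\{R_{od}-\alpha'_d-h'_o(Q_{od}-\beta'_d)\}^2 .$$
In Design C, minimize $\sum_{\mathcal E}F_{od}$.

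In Designs A and B, regard $F_{od}$ as a function of $(\lambda,y)=(\lambda,\lambda m)$ on the rectangle $[1/\Lambda,\Lambda]\times[-\Lambda^2,\Lambda^2]$. Let $\kappa:=\lfloor\sqrt{\log n}\rfloor$. Let $b_v$ be the tensor Bernstein basis of degree $\kappa$ in each variable, indexed by its grid points $v$.

The monomial $\lambda^iy^j$ has an unbiased estimator $T_{ij}$. It is the sum, over ordered $(i+j)$-tuples of distinct movers in the pair, of the product of the first $j$ wage changes. Obtain $\widehat b_{od,v}$ by replacing each monomial of $\lambda\,b_v(\lambda,y)$ with its estimator, and set $\widehat b_{od,v}=0$ if $N_{od}>\kappa^2$. The estimator minimizes
$$\sum_{(o,d)\in\mathcal E}\sum_v\widehat b_{od,v}F_{od}(v).$$
Pairs with no sampled movers get zero weight. The device of estimating a polynomial approximation without bias comes from work on entropy estimation (Paninski, 2003; Wu and Yang, 2016).

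**Theorem 6.1 (consistency).** Suppose Assumptions 5.1 and 6.1 hold, with $(B,\Lambda,\ell,f,L,\gamma)$ fixed as $n\to\infty$. With probability tending to one, every minimizer satisfies
$$\|\widehat a-a\|\le\frac C\phi(\log n)^{-1/8}\quad\text{in Designs A and B},\qquad \|\widehat a-a\|\le\frac C\phi\,n^{-1/6}\quad\text{in Design C}.$$

By (1), $V(\widehat a)-V(a)\to0$ in probability when $\phi$ is bounded away from zero. In Designs A and C, the researcher need not know whether mobility is exogenous. I do not claim that these rates are optimal, and the minimization is not convex.

## 7 Conclusion

Under monotone selection, a rejection of the cycle condition is informative. With enough connectivity and enough pair-specific variation in moving costs, the joint pattern of flows and wage changes separates what firms pay from whom they attract. Among regular selection curves, the only exception is exponential gains with a common scale, and the data reveal that case.

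The results have limits. Assumption 2.1 can be refuted, since $\mathcal A$ can be empty, but it cannot be verified. It will generally fail if destinations differ in the dispersion of match gains. Identification also requires many partners per firm. The Italian sample of Huang et al. has fewer than three observed destinations per firm on average, so the theorems do not promise precision in that sample. Applications are more likely to succeed with large employers, regions or long panels.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or $\phi$, except in Section A.4, where $\phi$ is fixed. Without loss of generality, $f\le1$, $\gamma\le1$ and $L\ge1$.

### A.1 Proofs for Sections 2–4

*Proof of Lemma 2.1.* By condition 1, $E[M_d]$ does not depend on $d$, so $a$ is the vector of causal effects. By condition 2,
$$P_{od}=P\{O=o\}\pi_oe^{\rho_d}p_{od},\qquad E[\Delta\mid O=o,D=d]=a_d+E[M_d-Y_1\mid O=o,Z_d\le p_{od}].$$
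The last expectation depends on $d$ only through $p_{od}$, and it is nonincreasing in $p_{od}$. Subtracting the stayer mean, which depends only on $o$, gives (2). ∎

*Proof of Proposition 3.1.* Equation (2) implies (3). Conversely, under (3), the points $(\log P_{od}-\rho'_d,\ \mathrm{DID}(o,d)-a'_d)$ for a given $o$ form the graph of a nonincreasing function on a finite set. That function extends to $\mathbb R$. The data restrict $Y(k)$ only on $\{O\ne k,D=k\}$, whose complement has positive probability. Set $Y(k)$ equal to a constant on the complement, chosen so that $E[Y(k)]=a'_k$. ∎

*Proof of Theorem 4.1.* If $j\to k$, then $x_{ok}\ge x_{oj}$ for some $o$. By (3), $\widetilde\alpha_k-a_k\le\widetilde\alpha_j-a_j$. Chains of arrows run in both directions between any two firms, so $\widetilde\alpha-a$ is constant. ∎

### A.2 Auxiliary results

*Proof of Lemma 5.1.* Suppose $h$ is not $\gamma$-curved for any $\gamma$. Then there are $(U_i,W_i)\ne0$ such that $g_i/z_i\to0$ in measure. Here $z_i:=|U_i|+|W_i|$, and $g_i(x):=h(x+U_i)-h(x)-W_i$ is set to zero unless $x,x+U_i\in I$. The ratios are uniformly bounded, so $\int|g_i|/z_i\to0$. Pass to a subsequence along which $(U_i,W_i)\to(U,W)$ and $(U_i,W_i)/z_i\to(\bar U,\bar W)\ne0$.

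If $(U,W)\ne0$, continuity gives $h(x+U)-h(x)=W$ whenever $x,x+U\in I$. This forces $U\ne0$ and contradicts the hypothesis. If $(U,W)=0$, then $g_i/z_i\to\bar Uh'-\bar W$ almost everywhere. Hence $h$ is affine, which also contradicts the hypothesis.

Finally, let $h$ be concave or convex with $h(x+U)-h(x)$ constant. The monotone function $h'$ is then constant on $(x,x+U)$ for almost every $x$ with $x,x+U\in I$. These intervals overlap and cover the interior of $I$, so $h$ is affine. ∎

**Lemma A.1.** Under (4), for all $v\in\mathbb R^K$ and $r\in(0,\infty]$,
$$\big\langle\min\{|v_d-v_{d'}|,r\}\big\rangle\ge\phi\sum_{j,k}\omega_j\omega_k\min\{|v_j-v_k|,r\}.$$
Under Assumption 5.3, the same holds with $1\{t(o)=t\}$ inserted on the left.

*Proof.* For finite $r$, partition the firms by placing $v$ on a uniformly shifted grid of mesh $r$. Firms $j$ and $k$ are separated with probability $\min\{|v_j-v_k|,r\}/r$. Sum (4) over the cells and average over the shift. For $r=\infty$, use any finite $r$ above the range of $v$. ∎

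I use the following form of Suen's inequality (Janson, 1998, Theorem 2). Let finitely many events $A_i$ be the vertices of a graph, such that any two disjoint sets of events with no edge between them are independent. Put
$$\mu=\sum_i\mathbb P(A_i),\qquad\Delta_*=\sum_{\{i,j\}:\,i\sim j}\mathbb P(A_i\cap A_j),\qquad\delta_*=\max_i\sum_{j\sim i}\mathbb P(A_j).$$
Then $\mathbb P(\text{no }A_i\text{ occurs})\le\exp(-\mu+\Delta_*e^{2\delta_*})$.

A *perturbation* is an array $\theta=(u_{od},w_{od})$ on $\mathcal E$ whose within-origin differences
$$U:=u_{od}-u_{od'},\qquad W:=w_{od}-w_{od'}$$
all lie in $[-2B,2B]$. It is *admissible* if there are no $o,d,d'$ with both
$$x_{od}-u_{od}>x_{od'}-u_{od'}\quad\text{and}\quad h_o(x_{od})-w_{od}>h_o(x_{od'})-w_{od'}.$$
If $(\rho',a')$ fits the data with nonincreasing curves, then $(\rho'-\rho,a'-a)$ is admissible.

**Lemma A.2 (exclusion of rivals).** Suppose Assumption 5.2 holds and each origin has at least $n\ge16/\gamma$ destinations. For each $o$, suppose that (5) holds for $h_o$ on $I_o$ with $|U|+|W|$ replaced by a seminorm $\zeta_o(U,W)\le L(|U|+|W|)$. Let $0<s\le\gamma/16$ and $C_0:=2(1+L)/\gamma$. Let $\mathcal N$ be a nonrandom set of at most $e^M$ perturbations.

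With probability at least $1-e^{-M}$, every $\theta\in\mathcal N$ within maximum distance $s$ of an admissible perturbation satisfies
$$\Psi(\theta):=\big\langle\min\{(\zeta_o(U,W)-C_0s)_+,\,1/n\}\big\rangle\le\frac{CM}{n|\mathcal E|}.\tag{8}$$

*Proof.* Fix $\theta$. Enlarge the probability space with indicators $\chi_{od}$ such that $\mathbb P(\chi_{od}=1,x_{od}\in dx)=f\,1\{x\in I_o\}\,dx$. The pairs $(x_{od},\chi_{od})$ remain independent.

**Step 1: Events that exclude all nearby perturbations.** Fix an origin $o$ with $n_o$ destinations. For each unordered pair of them, fix an order $(d,d')$ and put
$$\zeta:=\zeta_o(U,W),\qquad g(x):=h_o(x+U)-h_o(x)-W,\qquad\tau:=\min\Big\{\frac{\gamma(\zeta-C_0s)_+}{L},\frac1{16n_o}\Big\}.$$
Let $G$ be the set of $x\in I_o$ such that $|g(x)|\ge\gamma\zeta$ and $x+U$ lies in $I_o$ at distance at least $2s+1/(16n)$ from its endpoints. Then $\mathrm{Leb}(G)\ge\gamma-4s-1/(8n)\ge\gamma/2$.

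Let $\xi:=x_{od}-x_{od'}-U$. Define $A_{odd'}$ as the event that

- $\chi_{od}=\chi_{od'}=1$ and $x_{od'}\in G$;
- $\xi$ has the sign of $g(x_{od'})$, and $2s<|\xi|<2s+\tau$.

The event is empty if $\tau=0$. When it occurs, $L|\xi|<\gamma\zeta-2s$, while
$$|h_o(x_{od})-h_o(x_{od'})-W-g(x_{od'})|\le L|\xi|.$$
Hence $\xi$ and $h_o(x_{od})-h_o(x_{od'})-W$ have the same sign, and both exceed $2s$ in absolute value. Moving $\theta$ by at most $s$ changes each by at most $2s$. So no perturbation within distance $s$ of $\theta$ is admissible.

**Step 2: Their probabilities.** We have $\mathbb P(A_{odd'})=f^2\tau\,\mathrm{Leb}(G)\ge f^2\gamma\tau/2$. Let $\mu$ be the sum of these probabilities over all origins and pairs. Since $n_o\min\{z,1/n_o\}\ge n\min\{z,1/n\}$ for $z\ge0$, and each triple has weight $1/(n_o|\mathcal E|)$ in $\langle\cdot\rangle$,
$$\mu\ge c\,n|\mathcal E|\,\Psi(\theta).$$

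**Step 3: Their dependence.** Join two events when they involve a common move. Given the variables attached to either one of its two moves, $A_{odd'}$ has probability at most $2f\tau\le1/(8n_o)$. Each event at origin $o$ has fewer than $2n_o$ neighbors. Therefore $\delta_*\le1/4$ and $\Delta_*\le\mu/4$. By Suen's inequality, no event occurs with probability at most $e^{-\mu/2}$.

A union bound over those $\theta\in\mathcal N$ with $\mu>4M$ completes the proof. ∎

### A.3 Proofs of Theorems 5.1 and 5.3 and Proposition 5.1

*Proof of Theorem 5.1.* Perturbations now depend only on the destination, $\theta_k=(u_k,w_k)\in[-B,B]^2$. Write $|\theta_k|:=|u_k|+|w_k|$ and $z_{jk}:=|\theta_j-\theta_k|$. Note that $K\ge n$, $|\mathcal E|\ge Kn$ and $\omega_k\ge n/|\mathcal E|$.

**Step 1: Most errors are small.** Apply Lemma A.2 with $s=n^{-2}$ to the grid of mesh $s$ in $[-B,B]^{2K}$, taking $M=CK\log n$. Rounding a perturbation to this grid changes $\zeta_o$ by at most $4Ls$. So with probability at least $1-1/n$, every admissible $\theta$ satisfies
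$$\big\langle\min\{\zeta_o(U,W),1/n\}\big\rangle\le C\,n^{-2}\log n.\tag{9}$$
Here $\zeta_o(U,W)=z_{dd'}$. Lemma A.1, applied to $u$ and to $w$, gives
$$\sum_{j,k}\omega_j\omega_k\min\{z_{jk},1/n\}\le\varepsilon:=\frac{C_1\log n}{\phi n^2}$$
for a constant $C_1\ge1$. Hence some firm $k_0$ has $\sum_j\omega_j\min\{z_{jk_0},1/n\}\le\varepsilon$. Subtract $\theta_{k_0}$ from every $\theta_j$. This affects neither admissibility nor $z$, and it yields
$$\sum_j\omega_j\min\{|\theta_j|,1/n\}\le\varepsilon.\tag{10}$$

**Step 2: The remaining errors are sparse.** Let $\theta^\circ$ round each coordinate of the recentered $\theta$ toward zero to a multiple of $1/n$. Each of $u$ and $w$ takes values in an interval of length $2B$ that contains zero, so $\theta^\circ$ is again a perturbation. Let $S$ be the set of firms with $\theta^\circ_j\ne0$. By (10),
$$\omega(S)\le n\varepsilon,\qquad|S|\le\varepsilon|\mathcal E|,\qquad\sum_j\omega_j|\theta_j-\theta^\circ_j|\le2\varepsilon.\tag{11}$$

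Let $J:=\lfloor\varepsilon|\mathcal E|\rfloor$. Since $\varepsilon|\mathcal E|\ge K/n\ge1$, we have $J\ge K/(2n)$. Let $\mathcal N$ be the nonrandom set of perturbations with coordinates in $n^{-1}\mathbb Z\cap[-2B,2B]$ that are nonzero at no more than $J$ firms. It contains $\theta^\circ$. Its size is at most $(eK/J)^J(Cn)^{2J}$ if $J\le K$, and at most $(Cn)^{2J}$ otherwise. In both cases $\log|\mathcal N|\le M:=C\varepsilon|\mathcal E|\log n$, and $M\ge\log n$.

**Step 3: Few of the sparse errors are large.** Apply Lemma A.2 to this $\mathcal N$ with $s=1/n$. Define $z^\circ$ from $\theta^\circ$ as $z$ is defined from $\theta$. Outside a further event of probability $1/n$, (8) gives
$$\big\langle1\{z^\circ_{dd'}\ge(C_0+1)/n\}\big\rangle\le C\varepsilon\log n .$$
Moreover, $z^\circ_{dd'}\le4B$, and $z^\circ_{dd'}=0$ unless $d$ or $d'$ is in $S$. With (11),
$$\langle z_{dd'}\rangle\le\langle z^\circ_{dd'}\rangle+4\varepsilon\le\frac{C_0+1}{n}\,2n\varepsilon+4BC\varepsilon\log n+4\varepsilon\le C\varepsilon\log n .$$
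Lemma A.1 with $r=\infty$ gives $\|w\|\le C\varepsilon\log n/\phi$, which is the first claim. The second follows from (1). ∎

*Proof of Theorem 5.3.* Apply Lemma A.2, with $\zeta_o=|U|+|W|$, to the points of the net minus the true array. Take the net point within $s$ of $(\rho',a')$. By (8), the share of triples on which its $\zeta_o$ exceeds $C_0s+1/n$ is at most $CM/|\mathcal E|$. On those triples $\zeta_o\le4B$. Passing from the net point to $(\rho',a')$ changes $\zeta_o$ by at most $4s$. ∎

*Proof of Proposition 5.1.* Let $r:=\min\{\eta,1/(8\bar f\bar n^2)\}$. Call $k$ *isolated* if $|h_o(x_{ok})-h_o(x_{oj})|>2r$ for all $(o,k),(o,j)\in\mathcal E$ with $j\ne k$. There are at most $\bar n^2$ such comparisons, and each fails with probability at most $4r\bar f$. So $k$ is isolated with probability at least $1/2$.

Put $w_k:=r\,\mathrm{sign}(a_k-\bar a)$ at isolated firms and $w_k:=0$ elsewhere. Both $a+w$ and $a-w$ satisfy (3) with the true $\rho$. Finally, $V(a+w)-V(a-w)=4\sum_k\omega_k(a_k-\bar a)w_k$. Take expectations. ∎

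### A.4 Proof of Theorem 5.2

Since $\omega_k\le K/|\mathcal E|\le1/n$, for large $n$ there is a set $S$ with $\omega(S)\in[1/4,3/4]$.

**Step 1: (iv) implies (i) and (ii).** Suppose $H_t(x+U)-H_t(x)$ is constant on an interval for some $U>0$. By analyticity, $H'_t$ is periodic on $(-\infty,0)$. It has a limit at $-\infty$, so it is constant. By Lemma 5.1, every non-affine shape is therefore $\gamma$-curved on $I$ for some $\gamma$. For these shapes take $\zeta_o=|U|+|W|$.

For an affine shape with slope $-\sigma_t$, take $\zeta_o=|W+\sigma_tU|$. The hypothesis of Lemma A.2 then holds with any $\gamma\le\min\{1,\ell-2B\}$.

The argument for (9) applies to these seminorms. They are bounded, so with probability tending to one, $\langle\zeta_o\rangle\le C\log n/n$ for all admissible $\theta\in[-B,B]^{2K}$. Apply Lemma A.1 to each shape. A non-affine shape gives $\|w\|\le C\log n/n$, and an affine shape gives $\|w+\sigma_tu\|\le C\log n/n$.

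Under (iv), either some shape is non-affine, or some slope is zero, or two slopes differ. In each case $\|w\|\le C\log n/n$. This proves (i), and (1) gives (ii).

**Step 2: If (iv) fails, so do (i)–(iii).** In this case
$$\mathrm{DID}(o,d)+\sigma\log P_{od}=a_d+\sigma\rho_d+c'_o$$
for constants $c_o'$. All alternating cycle sums of the left side vanish, so (iii) fails.

Let $\delta:=\eta/\max\{1,\sigma\}$, $u:=\delta1_S$ and $w:=-\sigma u$. Both $(\rho+u,a+w)$ and $(\rho-u,a-w)$ satisfy (2) with linear curves. Also,
$$V(a+w)+V(a-w)-2V(a)=2V(w)\ge\tfrac38\sigma^2\delta^2 .$$
So (ii) fails, and by (1) so does (i).

**Step 3: (iv) implies (iii).** By Assumption 5.3, part 3, applied to $S$, the origins with shape $t$ account for at least $3\phi|\mathcal E|/16$ moves. For large $n$ this exceeds $4K$. These moves form a bipartite graph on $2K$ vertices, which therefore contains two edge-disjoint cycles. Around either cycle, origin and destination terms cancel. The sum of $\mathrm{DID}+\sigma\log P$ thus equals
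$$\sum\pm\{H_t(x_{od}-b_o)+\sigma x_{od}\},$$
and $\sum\pm x_{od}\ne0$ almost surely.

If $H_t$ is affine, a zero sum forces $\sigma=\sigma_t$. When all shapes are affine, (iv) then rules out every $\sigma>0$. If some $H_t$ is non-affine, a zero sum on its first cycle determines $\sigma$ from the variables on that cycle. Fix a move on its second cycle and condition on all other variables. The second sum is a nonconstant analytic function of the remaining $x_{od}$, which has a density. So it is almost surely nonzero. ∎

### A.5 Proof of Theorem 6.1

Let $\widehat{\mathcal L}$ be the criterion divided by $|\mathcal E|$. Let $\mathcal L:=|\mathcal E|^{-1}\sum_{\mathcal E}\mathbb E[\lambda_{od}F_{od}]$, with $\lambda_{od}:=1$ in Design C.

**Step 1: Bias in Designs A and B.** The functions $F_{od}$ are uniformly bounded and uniformly Lipschitz on the rectangle. Their Bernstein approximations therefore have error at most $C/\sqrt\kappa$. By the factorial moments of the Poisson distribution, $T_{ij}$ has conditional mean $\lambda^{i+j}m^j=\lambda^iy^j$.

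Each $b_v$ is a product of two binomial coefficients and $2\kappa$ affine functions with bounded coefficients. The products of binomial coefficients sum to $4^\kappa$ over $v$. Also, $|T_{ij}|\le\{\Lambda(1+N_{od})\}^{i+j}$. Before truncation, therefore,
$$\sum_v|\widehat b_{od,v}|\le\{C(1+N_{od})\}^{2\kappa+1}.$$
Use $(1+N)^p\le p!\,e^{1+N}$ and $1\{N>\kappa^2\}\le e^{N-\kappa^2}$. These show that truncation changes the mean by at most $(C\kappa)^{2\kappa+1}e^{-\kappa^2}\le C/\sqrt\kappa$. Hence $|\mathbb E\widehat{\mathcal L}-\mathcal L|\le C/\sqrt\kappa$ uniformly over candidates. In Design C there is no bias.

**Step 2: Fluctuations.** The summands of $\widehat{\mathcal L}$ are independent. They are bounded by $A_n$ and are $A_n$-Lipschitz in the candidate, in the maximum norm. Here $A_n=\{C(1+\kappa^2)\}^{2\kappa+1}=n^{o(1)}$ in Designs A and B, and $A_n=C$ in Design C.

The curves are evaluated only on a fixed compact interval, so the candidates have an $s$-net of size $e^{CK/s}$. Take $s=n^{-1/3}$. Hoeffding's inequality, a union bound and $|\mathcal E|\ge Kn$ give
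$$\sup|\widehat{\mathcal L}-\mathbb E\widehat{\mathcal L}|\le CA_nn^{-1/3}$$
with probability tending to one. On that event, the value of $\mathcal L$ at any minimizer exceeds its value at the truth by at most $\epsilon_n$. Here $\epsilon_n=C/\sqrt\kappa$ in Designs A and B, and $\epsilon_n=Cn^{-1/3}$ in Design C.

**Step 3: From fit to firm effects.** Fix a candidate with excess loss at most $\epsilon_n$. Put $u:=\beta'-\beta$, $w:=\alpha'-\alpha$ and
$$r_{od}(x):=h_o(x)-w_d-h'_o(x-u_d).$$
By the moment condition on $\nu$, the excess loss equals $|\mathcal E|^{-1}\sum_{\mathcal E}\mathbb E[\lambda_{od}\,r_{od}(Q_{od}-\beta_d)^2]$. Hence $\langle\int_{I_o}r_{od}^2\rangle\le\Lambda\epsilon_n/f$.

With $U=u_d-u_{d'}$ and $W=w_d-w_{d'}$, the candidate curve cancels from the difference
$$r_{od}(x+U)-r_{od'}(x)=h_o(x+U)-h_o(x)-W.$$
Square this identity and integrate over $\{x\in I_o:x+U\in I_o\}$. The left side gives at most $2\int_{I_o}r_{od}^2+2\int_{I_o}r_{od'}^2$. The right side gives at least $\gamma^3(|U|+|W|)^2$ if $h_o$ is $\gamma$-curved, and at least $(\ell-2B)W^2$ if $h_o$ is constant.

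The error in the contrast of $a$ is $W$ in Designs A and C, and $U$ in Design B. In each design its square has average at most $C\epsilon_n$. The Cauchy–Schwarz inequality and Lemma A.1 give $\|\widehat a-a\|\le C\sqrt{\epsilon_n}/\phi$. ∎

## References

Abowd, J., F. Kramarz and D. Margolis (1999). High wage workers and high wage firms. *Econometrica* 67.

Ahn, H. and J. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58.

Blundell, R., X. Chen and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75.

Bonhomme, S., T. Lamadon and E. Manresa (2019). A distributional framework for matched employer employee data. *Econometrica* 87.

Borovičková, K. and R. Shimer (2024). Assortative matching and wages: The role of selection. IZA Discussion Paper 17454.

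Dahl, G. (2002). Mobility and the return to education: Testing a Roy model with multiple markets. *Econometrica* 70.

Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7.

Flinn, C. and J. Heckman (1982). New methods for analyzing structural models of labor force dynamics. *Journal of Econometrics* 18.

Härdle, W. and J. S. Marron (1990). Semiparametric comparison of regression curves. *Annals of Statistics* 18.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Huang, X., T. Lamadon, M. Mogstad, A. M. Shaikh and D. Wilhelm (2026). Do firm effects add up? arXiv:2611.35915.

Hull, P. (2018). Estimating treatment effects in mover designs. arXiv:1804.06721.

Janson, S. (1998). New versions of Suen's correlation inequality. *Random Structures and Algorithms* 13.

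Kline, P. (2024). Firm wage effects. *Handbook of Labor Economics*, Volume 5.

Kwon, S. and M. Pecenco (2026). AKM when mobility may be endogenous. arXiv:2612.39980.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation* 15.

Sorkin, I. (2018). Ranking firms using revealed preference. *Quarterly Journal of Economics* 133.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
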